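# A Theory of Gradient Polarization in DP-SGD via Sharp Clipping Thresholds

Claude

*Autonomous unpublished manuscript*

***Abstract*—The clipping bias of Differentially-Private Stochastic Gradient Descent (DP-SGD) is usually bounded by a sampling noise that is assumed to be uniformly bounded. Xiao, Xiang, Wang and Devadas observed, however, that clipping itself enlarges this noise and polarizes the per-sample gradient norms. We determine how far this feedback can go for convex $\beta$-smooth losses with a $\mu$-strongly convex average, assuming only that the noise at the minimizer is at most $\tau_*$.**

**Let $\kappa=\beta/\mu>2$. If the clipping threshold $c$ exceeds $\kappa\tau_*/2$, then from any initialization the noise grows by a factor of at most $3/2$, up to optimization and privacy error, and we find the exact worst-case bias. If $c<\kappa\tau_*/2$, the noise can diverge almost surely. For generalized linear models the critical threshold is $\tau_*\sqrt{\kappa-1}$ instead. The factor $3/2$ and both thresholds are sharp. Inner-outer momentum lowers neither threshold. Averaging $p\le\kappa/4$ gradients before clipping lowers the first to $\Theta(\kappa\tau_*/p^{3/2})$, which outweighs the factor $p$ that averaging costs in sensitivity.**

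## 1. Introduction

DP-SGD [2] bounds the influence of each training sample by clipping its gradient to norm at most $c$. The privacy noise is proportional to $c$, so one would like $c$ to be small. The price is a bias. If the per-sample gradients have variance at most $\tau^2$ at *every* parameter, Xiao, Xiang, Wang and Devadas [1] bound the bias by $O(\tau)$. Koloskova, Hendrikx and Stich [3] show that its worst-case order is $\min\{\tau,\tau^2/c\}$.

These results treat $\tau$ as a property of the learning problem. The measurements in [1, Sections 2.2 and 3.3] suggest that it also depends on the algorithm. A network trained with clipping has larger sampling noise than the same network trained without it. Its gradient norms also *polarize*: their lower and upper quartiles move apart. When $p$ gradients are averaged before clipping, the noise falls faster than the expected $1/\sqrt p$.

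Thus noise causes bias, and bias moves the model to parameters with more noise. A uniform variance bound excludes this loop by assumption. Such a bound already fails for least squares, unless all samples have the same Hessian. We therefore ask: *how much can clipping enlarge its own sampling noise, and how large must $c$ be to keep it bounded?*

### 1.1. Our Contribution

We answer both questions for smooth convex losses with a strongly convex average. Unclipped SGD converges in this setting as soon as the noise $\tau_*$ at the minimizer is finite. For clipped SGD there are two critical thresholds,

$$c_1=\tau_*\sqrt{\kappa-1}\qquad\text{and}\qquad c_2=\kappa\tau_*/2 .$$

1) **Stable phase, $c>c_2$.** From any initialization, DP-SGD approaches the ball around the minimizer of radius
$$r_0=\frac{\tau_*^2}{2\mu\big(c+\sqrt{c^2-c_1^2}\big)},\tag{1}$$
and its sampling noise is asymptotically at most $\frac32\tau_*$ on average. The radius is exact for all parameter values.

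2) **Metastable phase, $c_1<c<c_2$.** The same guarantees hold for generalized linear models, and for general convex losses within a safe radius. For $c<c_2/2$, the largest such radius is $\Theta(c^3/(\beta\kappa\tau_*^2))$. Beyond it, gradient norms that are all equal at the minimizer can split into a small half and an arbitrarily large half, and the noise can diverge.

3) **Unstable phase, $c<c_1$.** The noise can grow linearly in time from every initialization and for every step size, even in dimension one.

We then examine two remedies considered in [1]. Inner-outer momentum does not prevent divergence. Clipping averages of $p$ gradients reduces $c_2$ by a factor of order $p^{3/2}$, so it permits stable training with less privacy noise.

Section 2 gives the setting, Section 3 the main results, and Section 4 the extension to momentum. All proofs are in the appendices.

### 1.2. Related Works

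**Analyses of Clipping Bias**: Besides uniformly bounded variance [1], [3], earlier analyses use symmetry of the noise [4], almost-sure noise bounds [5], or moments of per-sample Lipschitz constants [6]. On a ball of radius $B$, our assumptions give only $\tau\le\tau_*+\beta B/2$. Inserted into $\min\{\tau,\tau^2/c\}$, this is useful only if $c$ grows at least linearly in $B$. We show that the required threshold grows like $B^{1/3}$ and stops growing at $c_2$. Song et al. [7] proved that clipping a convex generalized linear model produces another convex objective. We use this fact for that special case.

**Noise at the Minimizer**: This assumption is standard for unclipped SGD [8], [9]. Asi et al. [10] study private optimization under interpolation, where $\tau_*=0$, with algorithms that shrink the domain and the Lipschitz bound over time. To our knowledge, the stability of a fixed clipping threshold has not been characterized in terms of $\tau_*$.

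**Mechanisms and Remedies**: It is well known that many small gradients can outvote a few large ones after clipping or taking signs [4], [11], and that clipping harms minorities [12]. Our one-dimensional examples are of this kind. The threshold $c_2$ comes from a different mechanism, which needs two dimensions. The quadratic bound in Lemma A.1(b) follows the idea of Scarf's mean-variance inequality [13]. Group clipping appears in [14], and [15] reports that small groups can improve utility. Inner momentum was proposed in [1] and developed in [16], [17].

## 2. DP-SGD and Sampling Noise

### 2.1. Preliminaries and Notations

**Empirical Risk Minimization**: Let $F=\frac1n\sum_{i=1}^nf_i$ on $\mathbb R^d$, with minimizer $w^*$. The sampling noise $\tau(w)\ge0$ is defined by
$$\tau(w)^2=\frac1n\sum_{i=1}^n\|\nabla f_i(w)-\nabla F(w)\|^2 .$$

**Assumption 2.1.** *Each $f_i$ is convex and $\beta$-smooth, $F$ is $\mu$-strongly convex, and $\tau(w^*)\le\tau_*$. Here $\tau_*>0$ and $\kappa=\beta/\mu>2$.*

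The dataset is a *generalized linear model* (GLM) if $f_i(w)=\ell_i(\langle x_i,w\rangle)$ with each $\ell_i$ convex. This includes every one-dimensional dataset satisfying Assumption 2.1.

**DP-SGD**: Write $\mathsf{CP}(g)=cg/\max\{c,\|g\|\}$. In iteration $k$, each sample joins the batch $S_k$ independently with probability $q\ge1/n$, and
$$G_k=\frac1{nq}\sum_{i\in S_k}\mathsf{CP}(\nabla f_i(w_{k-1})),\qquad w_k=w_{k-1}-\eta(G_k+\Delta_k),\tag{2}$$
with independent $\Delta_k\sim\mathcal N(0,c^2\sigma^2I_d)$. Given the past, $G_k$ has second moment at most $c^2+c^2/(nq)\le2c^2$. Its mean is $V(w_{k-1})$, where
$$V(w)=\frac1n\sum_{i=1}^n\mathsf{CP}(\nabla f_i(w)).$$

In our upper bounds, $T$ is the number of iterations, $B\ge\|w_0-w^*\|$, and
$$\eta=\frac{B}{c\sqrt{(2+\sigma^2d)T}},\qquad \mathcal E=Bc\sqrt{\frac{2+\sigma^2d}{T}}.\tag{3}$$
The quantity $\mathcal E$ collects the optimization and privacy error. Under the usual $(\epsilon,\delta)$-DP calibration [2], $\sigma^2d/T=O(d\log(1/\delta)/(n\epsilon)^2)$.

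### 2.2. Observation from a Two-Type Dataset

On the real line, give a fraction $a<1/2$ of the samples the loss $f_1$ and the rest the loss $f_2$, where
$$f_1(x)=\tfrac\beta2x^2+b_1x,\quad f_2(x)=\tfrac\nu2x^2-b_2x,\quad b_1=\tau_*\sqrt{\tfrac{1-a}{a}},\quad b_2=\tau_*\sqrt{\tfrac{a}{1-a}}.\tag{4}$$
Then $w^*=0$ and $\tau(0)=\tau_*$. The case $\nu=0$, $a=1/\kappa$ gives the intuition for both thresholds.

1) **Saturation**: The minority supplies all the curvature. After clipping, its restoring force is at most $c/\kappa$. The majority, when unclipped, pushes outward with force $(1-a)b_2=c_1/\kappa$. The two balance at $c=c_1$.

2) **Masking**: In two dimensions, a sample can have a large gradient orthogonal to the direction of motion. Clipping then almost erases its restoring component. If half of the samples push outward with gradient $\tau_*$ and those that would balance them are masked, the net push is $\tau_*/2$. This equals $c/\kappa$ at $c=c_2$.

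The next section shows that no dataset does worse.

## 3. Theoretical Analysis on Noise Amplification in DP-SGD

### 3.1. Stable DP-SGD

For $c>c_1$, put
$$\omega=\sqrt{1-c_1^2/c^2},\qquad r_{\rm safe}=\frac1\beta\max\Big\{c,\ \frac{c^3}{48\kappa\tau_*^2}\Big\}.$$
In the next theorem, each update (2) is followed by projection onto a closed convex set $\mathcal W$ containing $w_0$ and $w^*$. The choice $\mathcal W=\mathbb R^d$ is allowed in cases (i) and (ii).

**Theorem 3.1.** *Under Assumption 2.1, let $c>c_1$ and suppose that one of the following holds:*

*(i) $c>c_2$;*

*(ii) the dataset is a GLM;*

*(iii) $\mathcal W$ lies within distance $r_{\rm safe}$ of $w^*$.*

*Let $\rho=\min\{\omega^2c/(8\kappa),(c-c_2)/\kappa\}$ in case (i), and $\rho=\omega^2c/(8\kappa)$ otherwise. Then*
$$\frac1T\sum_{k=0}^{T-1}\mathbb E\|w_k-w^*\|\le r_0+\sqrt{\frac{2\mathcal E}{\mu\omega}}+\frac{\mathcal E}{\rho},\tag{5}$$
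$$\frac1T\sum_{k=0}^{T-1}\mathbb E\,\tau(w_k)\le\frac32\tau_*+\sqrt{\beta\mathcal E}+\frac{\beta\mathcal E}{2\omega\rho}.\tag{6}$$

*Proof.* See Appendix A. □

The leading terms depend on neither the dimension nor the initialization. Since $\mu r_0$ lies between $\tau_*^2/(4c)$ and $\tau_*^2/(2c)$, the bias of order $\tau^2/c$ found in [3] persists with the noise measured at a single point. The leading terms cannot be improved.

**Theorem 3.2.** *For every $c>c_1$, there are datasets of the form (4), satisfying Assumption 2.1, for which $V$ has a unique zero $\hat w$ and the pair $(|\hat w-w^*|,\tau(\hat w))$ is arbitrarily close to*
$$\Big(r_0,\ \big(\tfrac12+\tfrac1{1+\omega}\big)\tau_*\Big).$$

*Proof.* See Appendix B. □

As $c\downarrow c_1$, this amplification factor tends to $3/2$. Below $c_1$, the worst-case factor jumps to infinity.

### 3.2. Polarized DP-SGD

From now on there is no projection.

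**Theorem 3.3.** *There are datasets satisfying Assumption 2.1 with the following properties, for every constant step size $\eta>0$.*

*(a) Let $c<c_1$. In dimension one, for every $w_0$, $q$ and $\sigma\ge0$, almost surely $\liminf_k\tau(w_k)/k>0$.*

*(b) Let $c<c_2$ and $\Lambda>0$. The dataset is two-dimensional, and all its gradients have the same norm at $w^*$. Fix any $q$ and $\sigma\ge0$, and start at $w_0=(X,0)$. With probability tending to one as $X\to\infty$, we have $\liminf_k\tau(w_k)/k>0$, and at every iterate half of the gradients have norm at most $\tau_*$ and half have norm at least $\Lambda$. If $\sigma>0$, then $\tau(w_k)\to\infty$ almost surely from every $w_0$, including $w^*$.*

*(c) Let $c_1<c<c_2/2$. In dimension two, with $q=1$ and $\sigma=0$, the iterates and their sampling noise diverge from some $w_0$ with $\|w_0-w^*\|\le1100\,c^3/(\beta\kappa\tau_*^2)$.*

*Proof.* See Appendix C. □

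Together, Theorems 3.1 and 3.3 show that the critical threshold is exactly $c_1$ for GLMs and exactly $c_2$ for convex losses. Part (c) shows that $r_{\rm safe}$ has the right order. Part (b) exhibits the separation of quartiles reported in [1]. In the metastable phase, leaving the safe ball may take a very long time. With a constant step size and $\sigma>0$, it happens eventually.

Some losses in these examples are unbounded below. With nonnegative losses, $V$ can still vanish at points of arbitrarily large noise (Remark C.2).

Per-sample convexity cannot be dropped from Theorem 3.1(i). Give one third of the samples the loss $\beta x^2/2$ and the rest $-\beta x^2/8$. Then $\kappa=6$ and $\tau(w^*)=0$, but $V(x)=-c/3$ for all $x\ge4c/\beta$.

### 3.3. Implications for p-Averaged Clipping

We model a group as $p$ independent uniform draws from the dataset. Each group's average gradient is clipped, and $G_k$ is the mean over any fixed number of independent groups. Let $V_p(w)$ be the expected clipped group gradient.

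Applying Theorem 3.1 to the group losses would reduce $c_2$ by a factor $\sqrt p$. The true gain is larger, because the rare samples that carry the curvature also reach about $p$ times as many groups.

**Theorem 3.4.** *(a) Under Assumption 2.1, let $p\le\kappa$ and $c\ge10\kappa\tau_*/p^{3/2}$. With $\rho_p=\frac c{20}\min\{p/\kappa,\kappa^{-1/2}\}$,*
$$\frac1T\sum_{k=0}^{T-1}\mathbb E\|w_k-w^*\|\le\frac{20\tau_*^2}{\mu pc}+\sqrt{\frac{20\mathcal E}{\mu}}+\frac{\mathcal E}{\rho_p}.\tag{7}$$

*(b) Let $p\le\kappa/4$ and $c\le\kappa\tau_*/(6p^{3/2})$. For some two-dimensional dataset satisfying Assumption 2.1, $\tau(w_k)\to\infty$ almost surely for every $w_0$, $\eta>0$ and $\sigma>0$.*

*Proof.* See Appendix D. □

In [1, Section 3.3], averaging is charged a factor $2p$ in sensitivity against a gain of $\sqrt p$ in sampling noise, and is judged not to pay asymptotically. Under that accounting, compare groups clipped at $c=C/p$ with single samples clipped at $C$. The privacy noise is then the same up to a factor of two.

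For $p\le\sqrt\kappa$, each term of (7) is at most a constant times its counterpart in (5). But global stability requires only $C\gtrsim\kappa\tau_*/\sqrt p$ for groups, against $C\gtrsim\kappa\tau_*$ for single samples. For $\sqrt\kappa<p\le\kappa$, the stable range continues to widen, at the cost of a larger last term in (7).

## 4. Optimization Perspective: Momentum

In the clipped form of inner-outer momentum [1, Algorithm 2], the vector to be clipped is $\sum_{l=0}^{K_0}\alpha_l\nabla f_i(w_{k-1-l})$, and
$$M_k=(1-\gamma_1)M_{k-1}+G_k+\Delta_k,\qquad w_k=w_{k-1}-\eta M_k.\tag{8}$$
We allow any $\gamma_1\in(0,1]$ and any weights $\alpha_l\ge0$ with sum one. A different sum only rescales $c$ and $\eta$. Initially $M_0=0$ and $w_{-l}=w_0$.

**Theorem 4.1.** *For every such choice, Theorems 3.3(a), 3.3(b) and 3.4(b) hold for (8) with the same datasets. The only change is that, when $\gamma_1<1$, "almost surely" becomes "with positive probability" in the last two.*

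*Proof.* Appendices C and D treat the general iteration (8). □

Along the divergent trajectories, the gradients of the pushing and masked samples are constant, so averaging over time leaves them unchanged.

## 5. Conclusion and Prospects

For convex learning, the feedback between clipping bias and sampling noise has a sharp transition. Above a critical threshold, the noise at the minimizer determines the bias and is amplified by at most $3/2$. Below it, that noise gives no guarantee at all.

These are worst-case results. They show that polarization can occur without non-convexity, but they do not prove that the same mechanism operates in deep networks. We have not treated the boundary values $c=c_1,c_2$, nor optimized the constants in $r_{\rm safe}$ and Theorem 3.4. Measuring masking in trained networks would be a natural next step.

## Appendix A. Proof of Theorem 3.1

Fix $w\ne w^*$, and put $R=\|w-w^*\|$, $e=(w-w^*)/R$ and $L=\beta R$. For a uniformly random sample $i$, write
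$$g=\nabla f_i(w),\qquad g^*=\nabla f_i(w^*),\qquad v=(g-g^*)/L,\qquad h=\langle v,e\rangle .$$
Convex $\beta$-smooth functions satisfy $\|g-g^*\|^2\le\beta\langle g-g^*,w-w^*\rangle$ [18, Theorem 2.1.5]. Together with Assumption 2.1, this gives
$$\|v\|^2\le h\le1,\qquad \bar h:=\mathbb Eh\ge1/\kappa,\qquad \mathbb Eg^*=0,\qquad \mathbb E\|g^*\|^2\le\tau_*^2.\tag{9}$$

**Lemma A.1.** *(a) For every $L>0$,*
$$\langle\mathsf{CP}(g),e\rangle\ge\min\{L,c\}\,h-\tfrac12\big(\|g^*\|-\langle g^*,e\rangle\big).$$

*(b) Let $0<A\le L\le c$, with either $A=L$ or $A\ge c/2$. For $m>0$ and $Q=c-A+m$,*
$$\langle\mathsf{CP}(g),e\rangle\ge\langle g^*,e\rangle+Ah-\frac{\|g^*+me\|^2}{4Q}.$$

*Proof.* If $\|g\|\le c$ or $\langle g,e\rangle\le0$, then $\langle\mathsf{CP}(g),e\rangle\ge\langle g,e\rangle=\langle g^*,e\rangle+Lh$, and both claims follow. Otherwise write $g=(c+y)u$, with $y>0$, $\|u\|=1$ and $t=\langle u,e\rangle\in(0,1]$. Then
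$$\langle\mathsf{CP}(g),e\rangle=ct=\langle g^*,e\rangle+Lh-yt .$$

(a) The vector $2tu-e$ has norm one, and $tu-e$ is orthogonal to $g$. Therefore
$$\tfrac12\big(\|g^*\|-\langle g^*,e\rangle\big)\ge\langle g^*,tu-e\rangle=L\langle v,e-tu\rangle\ge L(h-t).$$
The left side is also nonnegative, so it is at least $\min\{L,c\}(h-t)\ge\min\{L,c\}h-ct$.

(b) Expanding $\|g^*+me-2Qtu\|^2\ge0$ gives
$$\frac{\|g^*+me\|^2}{4Q}\ge t\langle g^*+me,u\rangle-Qt^2=yt+t\big(c-L\langle v,u\rangle\big)-(c-A)t^2 .$$
It remains to show $\Phi(L)\ge0$, where, with $u$ and $v$ held fixed,
$$\Phi(\ell)=(\ell-A)h+t\big(c-\ell\langle v,u\rangle\big)-(c-A)t^2 .$$
We have $\Phi(A)\ge(c-A)t(1-t)\ge0$, which settles the case $A=L$. If $A\ge c/2$, then $\langle v,u\rangle\le\sqrt h$ gives
$$\Phi(c)\ge ct(1-\sqrt h)-(c-A)(t^2-h)\ge0,$$
because $t^2-h\le2t(t-\sqrt h)\le2t(1-\sqrt h)$. Since $\Phi$ is affine, it is nonnegative on $[A,c]$. □

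**Step 1: drift for $r_0\le R\le c/\beta$.** Let $r_1=c/(2(\beta-\mu))$. Then $r_0=(1-\omega)r_1$ and $c/2<\beta r_1<c$.

Put $r=\min\{R,r_1\}$. Apply Lemma A.1(b) with $A=\beta r$ and $m=2\mu r$, so that $0<Q\le c$. By (9),
$$\langle V(w),e\rangle\ge\mu r-\frac{\tau_*^2+4\mu^2r^2}{4Q}=\frac{4\mu r\big(c-(\beta-\mu)r\big)-\tau_*^2}{4Q}.$$
The numerator equals $4\mu(\beta-\mu)(r-r_0)(2r_1-r_0-r)$, and its last factor is at least $\omega r_1$. Hence
$$\langle V(w),e\rangle\ge\tfrac12\mu\omega(r-r_0).\tag{10}$$
At $r=r_1$, the right side is $\omega^2c/(4(\kappa-1))\ge\rho$.

**Step 2: drift for $R>c/\beta$.** We show that $\langle V(w),e\rangle\ge\rho$ for $w\in\mathcal W$.

In case (i), Lemma A.1(a) gives $\langle V(w),e\rangle\ge c/\kappa-\tau_*/2\ge\rho$.

In case (ii), $\mathsf{CP}(\nabla f_i(w))$ is $x_i$ times a nondecreasing function of $\langle x_i,w\rangle$. Thus $\langle V(w^*+Re),e\rangle$ is nondecreasing in $R$, and (10) at $R=r_1$ suffices.

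In case (iii), $c<L\le c^3/(48\kappa\tau_*^2)$, and in particular $c^2\ge48\kappa\tau_*^2$. With $\chi=c/\max\{c,\|g\|\}$, we have $\langle V(w),e\rangle=I+J$, where
$$I=L\,\mathbb E[\chi h],\qquad J=\mathbb E[(\chi-1)\langle g^*,e\rangle].$$
By (9) and Cauchy–Schwarz,
$$\mathbb E[h\|g\|]\le L\bar h+\tau_*\sqrt{\bar h}\le\bar h(L+\tau_*\sqrt\kappa).\tag{11}$$
Since $\chi\ge c/(c+\|g\|)$, Jensen's inequality with the weight $h/\bar h$ yields
$$I\ge\frac{L\bar hc}{c+L+\tau_*\sqrt\kappa}\ge\frac c{3\kappa}.$$

If $\|g\|>c$ and $\|g^*\|\le c/2$, then $\|Lv\|\ge\|g\|/2$, so $\chi L^2h\ge c^2/4$. Markov's inequality therefore gives $\Pr(\|g\|>c)\le4(\tau_*^2+LI)/c^2$. It follows that
$$|J|\le\tau_*\sqrt{\Pr(\|g\|>c)}\le\frac{2\tau_*^2}{c}+\frac{2\tau_*\sqrt{LI}}{c}\le\frac I8+\frac I2 .$$
Thus $I+J\ge c/(8\kappa)\ge\rho$.

**Step 3: noise for $R\le r_1$.** Let $s(w)^2=\mathbb E\|Lv-\mathbb E[Lv]\|^2$. The triangle inequality and (9) give
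$$\tau(w)\le\tau_*+s(w),\qquad s(w)^2\le L^2\bar h(1-\bar h)\le L^2/4.\tag{12}$$
For $R\le r_1$, apply Lemma A.1(b) with $A=L$ and $m=2L\bar h\ge2\mu R$. Then $Q\ge L$, so
$$\beta\langle V(w),w-w^*\rangle=L\langle V(w),e\rangle\ge L^2\bar h-\frac{\tau_*^2+4L^2\bar h^2}{4}\ge s(w)^2-\frac{\tau_*^2}4.\tag{13}$$

**Step 4: summation.** For $r\ge0$, let $U_r(w)=\frac12(R-r)_+^2$. This is half the squared distance to a ball, so it is $1$-smooth, with gradient $(R-r)_+e$. Projection onto $\mathcal W$ does not increase it. Hence
$$\mathbb EU_r(w_{k+1})\le\mathbb EU_r(w_k)-\eta\,\mathbb E\langle\nabla U_r(w_k),V(w_k)\rangle+\tfrac12\eta^2c^2(2+\sigma^2d).$$
Write $\overline{\mathbb E}$ for expectation at an iterate chosen uniformly from $w_0,\dots,w_{T-1}$. Summing and using (3),
$$\overline{\mathbb E}\big[(R-r)_+\langle V,e\rangle\big]\le\mathcal E.\tag{14}$$

Put $D=(R-r_0)_+$. Steps 1 and 2 give $\overline{\mathbb E}\min\{\mu\omega D^2/2,\rho D\}\le\mathcal E$. Split according to which term attains the minimum, and use Cauchy–Schwarz on the first part. This gives $\overline{\mathbb E}D\le\sqrt{2\mathcal E/(\mu\omega)}+\mathcal E/\rho$, which proves (5).

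When $R>r_1$, we have $\langle V,e\rangle\ge\rho$ and $R\le D/\omega$. By (12), and (14) with $r=r_0$,
$$\overline{\mathbb E}[s\mathbf 1_{R>r_1}]\le\frac{\beta\mathcal E}{2\omega\rho}.$$
By (13) and the positive drift for $R>r_1$, the inequality $s^2\mathbf 1_{R\le r_1}\le\tau_*^2/4+\beta\langle V,w-w^*\rangle$ holds throughout $\mathcal W$. Using (14) with $r=0$,
$$\overline{\mathbb E}[s\mathbf 1_{R\le r_1}]\le\sqrt{\tau_*^2/4+\beta\mathcal E}\le\tau_*/2+\sqrt{\beta\mathcal E}.$$
Adding the two bounds and using (12) proves (6). □

## Appendix B. Proof of Theorem 3.2

Put $t=\mu r_0$ and $y=c-(\beta-\mu)r_0=c(1+\omega)/2$, so that $\tau_*^2=4ty$. In (4), take $a=t/(t+y)$ and choose $\nu$ with $a\beta+(1-a)\nu=\mu$. Since $r_0<r_1$, we have $a<1/\kappa$, and so $0<\nu<\beta$. Moreover $b_1=2y$ and $F'(x)=\mu x$.

At $x=r_0$,
$$f_1'(r_0)=c+y+t>c,\qquad (1-a)f_2'(r_0)=t-a(c+y+t)=-ac .$$
As $a<1/2$, we have $|f_2'(r_0)|<c$, so $V(r_0)=ac-ac=0$. The function $V$ is nondecreasing, and strictly increasing near $r_0$. Hence this zero is unique.

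For a two-type dataset, $\tau(x)$ is proportional to $|f_1'(x)-F'(x)|$. Thus
$$\frac{\tau(r_0)}{\tau_*}=\frac{c+y}{2y}=\frac12+\frac1{1+\omega}.$$
Finally, replace $a$ by a nearby rational number and recompute $\nu,b_1,b_2$. This gives a finite dataset, and the zero and its noise vary continuously. □

## Appendix C. Proof of Theorems 3.3 and 4.1

We treat (8) with any group size $p$, where $V_1=V$. Put $\eta'=\eta/\gamma_1$ and $u_k=G_k+\Delta_k$. Let $\bar u_k$ be the conditional mean of $u_k$ given the past, and define
$$Z_k=\max_{j\le k}\Big\|\sum_{i=1}^j(u_i-\bar u_i)\Big\|.$$
We have $\|\bar u_k\|\le c$. Doob's inequality gives $\mathbb EZ_k^2=O(k)$, and Borel–Cantelli along powers of two gives $Z_k=o(k)$ almost surely. Summing (8),
$$w_k=w_0-\eta'\sum_{j=1}^ku_j+\eta'(1-\gamma_1)(M_k-M_0),\qquad \|M_k\|\le\|M_0\|+\frac{c+2Z_k}{\gamma_1}.\tag{15}$$

**Part (a).** Use (4) with $\nu=0$ and a rational $a\in[1/\kappa,1/2)$ close enough to $1/\kappa$ that $b_1>c$. Whatever the past iterates are,
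$$\bar u_k\le ac-(1-a)\min\{b_2,c\}=\max\{a(c-b_1),(2a-1)c\}<0 .$$
By (15), $\liminf_k w_k/k>0$ almost surely. The claim follows because $\tau(x)\ge\sqrt{a(1-a)}\,\beta x$ for $x\ge0$.

**A planar family.** Take rational numbers $1/\kappa\le a<\varsigma\le1/2$, and parameters $b,K>0$ and $\theta\in(0,1)$. Put $b_0=\varsigma b/(1-\varsigma)$. Let $H$ be the Huber function whose derivative at $y$ is $\beta y/2$, truncated to $[-K,K]$. With $w=(x,z)$, the dataset is as follows.

| Type | Fraction | Loss |
|---|---|---|
| pushing | $1-\varsigma$ | $-b_0x$ |
| curved | $a$ | $\frac\beta2(x^2+z^2)+bx$ |
| masked, two signs | $(\varsigma-a)/2$ each | $H(\theta x\pm z)+bx$ |

All losses are convex and $\beta$-smooth, $F$ is $\mu$-strongly convex, $w^*=0$, and $\tau(0)^2=\varsigma b^2/(1-\varsigma)$. Comparing the first two types gives
$$\tau(w)\ge\sqrt{a(1-\varsigma)}\,\big(\beta\|w\|-b-b_0\big).\tag{16}$$

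Let $X_0=4K/(\beta\theta)$ and $\mathcal C=\{x\ge X_0,\ |z|\le\theta x/2\}$. On this convex set, the masked gradients equal $(b+\theta K,\pm K)$. Every group gradient is therefore of the form $\lambda w+\xi$ on $\mathcal C$, with $\lambda\ge0$. The law of $(\lambda,\xi)$ is invariant under negating the second coordinate of $\xi$.

The map $\mathsf{CP}$ is a projection onto a convex set, so it is monotone. Hence the second coordinate of $V_p$ is odd and nondecreasing in $z$ on $\mathcal C$. In particular, it is zero or has the sign of $z$.

**Lemma C.1.** *Suppose that the first coordinate of $V_p$ is at most $-v_0<0$ on $\mathcal C$. Start (8) with $w_0,\dots,w_{-K_0}$ within distance one of $(X,0)$, and with $\|M_0\|\le2/\eta$. With probability $1-O(1/X)$, uniformly over such starts, all iterates lie in $\mathcal C\cap\{x\ge X/2\}$ and $\liminf_k\|w_k\|/k>0$.*

*If $\sigma>0$, then from every start $\|w_k\|\to\infty$ with positive probability, and almost surely when $\gamma_1=1$.*

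*Proof.* Define $\tilde w_k=(\tilde x_k,\tilde z_k)=(X,0)-\eta'\sum_{j\le k}\bar u_j$. By (15), there is a constant $C_0$, independent of $X$, such that $\|w_{k-l}-\tilde w_k\|\le C_0(1+Z_k)$ for all $k\ge0$ and $0\le l\le K_0$.

Apply Markov's inequality to $Z_k^2$ on the ranges $k\le X$ and $2^jX<k\le2^{j+1}X$, $j\ge0$. With probability $1-O(1/X)$, for all such $k$ and $l$,
$$\|w_{k-l}-\tilde w_k\|\le\theta(X+\eta'v_0k)/16.\tag{17}$$

Assume (17), and let $X\ge\max\{2X_0,16\eta'c/\theta\}$. We prove by induction that
$$\tilde x_k\ge X+\eta'v_0k,\qquad|\tilde z_k|\le\theta\tilde x_k/8 .$$
This holds at $k=0$. If it holds at $k$, then $w_k,\dots,w_{k-K_0}$ are within $\theta\tilde x_k/16$ of $\tilde w_k$, so they lie in $\mathcal C\cap\{x\ge X/2\}$. The gradients are affine there. Hence $\bar u_{k+1}=V_p(\bar w)$ for $\bar w=\sum_l\alpha_lw_{k-l}$, and $\tilde x_{k+1}\ge\tilde x_k+\eta'v_0$.

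The second coordinate moves by at most $\eta'c\le\theta\tilde x_k/16$. If $|\tilde z_k|\le\theta\tilde x_k/16$, the required bound follows. Otherwise the second coordinate of $\bar w$ has the sign of $\tilde z_k$, so $|\tilde z_{k+1}|\le|\tilde z_k|$. This completes the induction and proves the first claim.

Now let $\sigma>0$ and fix a large $X$. The vectors $G_k$ are bounded and the $\Delta_k$ are Gaussian. Thus, from any state, the next $K_0+2$ iterates all lie within distance one of $(X,0)$ with positive probability. Since $\eta M_k=w_{k-1}-w_k$, the first claim then applies.

If $\gamma_1=1$, this probability is bounded below uniformly when $w_k$ lies in a given bounded set. Let $E=\{\|w_k\|\to\infty\}$. Outside $E$, the iterates visit some bounded set infinitely often, so the conditional probability of $E$ given the past does not tend to zero. By Lévy's zero-one law it tends to $\mathbf 1_E$ almost surely. Hence $\Pr(E)=1$. □

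**Part (b).** Take $\varsigma=1/2$ and $b=b_0=\min\{c,\tau_*\}$. All gradients at $w^*$ then have norm $b$. Since $c<c_2$ and $\kappa>2$, we can choose $a$ with $ac<b/2$.

Let $\theta=K^{-2}$. On $\mathcal C$, the first coordinate of $V$ is at most
$$ac+\frac{c(b+1/K)}{K}-\frac b2 ,$$
which is negative for a sufficiently large $K\ge\Lambda$. On $\mathcal C\cap\{x\ge X/2\}$, the pushing gradients have norm $b\le\tau_*$, and all others have norm at least $\min\{K,\beta X/2\}$. Lemma C.1 and (16) give all the claims.

**Part (c).** Choose a rational $a\in[1/\kappa,1.01/\kappa]$ with $c<\tau_*/(4a)$. Then choose $\tau'\in[0.99\tau_*,\tau_*]$ such that $c\le\tau'/(4a)$ and $\varsigma=8a^2c^2/\tau'^2$ is rational. Put
$$b=\frac{\tau'^2}{4ac},\qquad K=8c,\qquad\theta=b/K .$$
From $c>c_1$ and $\kappa>2$ we obtain $a<\varsigma\le1/2$ and $b_0\le b<c/2$. Also $\varsigma b=2ac$, so $\tau(0)^2\le2\varsigma b^2=\tau'^2$.

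On $\mathcal C$, the first coordinate of $V$ is at most $ac+\varsigma b/4-\varsigma b=-ac/2$. Its second coordinate vanishes on the axis $z=0$. The noiseless full-batch iteration therefore diverges from $(X_0,0)$, and
$$X_0=\frac{1024\,ac^3}{\beta\tau'^2}\le\frac{1100\,c^3}{\beta\kappa\tau_*^2}.$$
The noise diverges by (16). □

**Remark C.2.** In part (b), add $\nu\|w\|^2/2$ to the pushing and masked losses, with $\nu>0$ small. Assumption 2.1 still holds, and every loss is nonnegative after adding a constant. For any fixed $X\ge X_0$, the first coordinate of $V(X,0)$ remains negative if $\nu$ is small enough. It is positive far enough along the axis, where the second coordinate always vanishes by symmetry. Thus $V$ has a zero beyond $X$, and by (16) its noise can be made arbitrarily large.

## Appendix D. Proof of Theorem 3.4

**Part (a).** Use the notation of Appendix A, with a subscript $j$ for the $j$-th member of a group. Put
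$$G=\frac1p\sum_{j=1}^pg_j,\qquad\chi=\frac c{\max\{c,\|G\|\}},\qquad P=\max\{c,\|\nabla F(w)\|\},\qquad Y=\frac Lp+L\sqrt{\frac{\bar h}p}.$$
The hypotheses give
$$\tau_*\sqrt\kappa/p\le c/10,\qquad\tau_*/\sqrt p\le pc/(10\kappa)\le c/10.\tag{18}$$
By exchangeability, $\langle V_p(w),e\rangle=I+J$, where
$$I=L\,\mathbb E[\chi h_1],\qquad J=\mathrm{Cov}\Big(\chi,\ \frac1p\sum_j\langle g_j^*,e\rangle\Big).$$

By (12), $\tau(w)\le\tau_*+L\sqrt{\bar h}$. Separate $g_1$ from the other members, which are independent of it. Then (11) and (18) give
$$\frac{\mathbb E[h_1\|G\|]}{\bar h}\le\frac{L+\tau_*\sqrt\kappa}{p}+\|\nabla F(w)\|+\frac{\tau(w)}{\sqrt p}\le2P+Y .$$
Jensen's inequality, as in Step 2 of Appendix A, yields $I\ge L\bar hc/(3P+Y)$.

Next, $0\le\chi\le1$ and $|\chi-c/P|\le\|G-\nabla F(w)\|/P$. These two facts bound the standard deviation of $\chi$, and so
$$|J|\le\frac{\tau_*}{\sqrt p}\min\Big\{\frac12,\ \frac{\tau_*+L\sqrt{\bar h}}{\sqrt p\,P}\Big\}.$$

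Let $R\ge r_p:=20\tau_*^2/(\mu pc)$. We consider two cases.

(1) Suppose $Y\le2P$. Using $\sqrt{\bar h}\le\bar h\sqrt\kappa$, (18) and $L\bar h\ge\mu R$,
$$I+J\ge\frac cP\Big(\frac{L\bar h}5-\frac{L\bar h}{10}-\frac{\tau_*^2}{pc}\Big)\ge\frac{cL\bar h}{20P}\ge\frac1{20}\min\Big\{\mu R,\frac c{\sqrt\kappa}\Big\}.$$
The last step uses $\|\nabla F(w)\|\le L\sqrt{\bar h}\le L\bar h\sqrt\kappa$.

(2) Suppose $Y>2P$. Since $Y/(L\bar h)\le\kappa/p+\sqrt{\kappa/p}\le2\kappa/p$, we have $I\ge pc/(5\kappa)$. By (18), $|J|\le pc/(20\kappa)$.

In both cases $\langle V_p(w),e\rangle\ge\min\{\mu(R-r_p)/20,\rho_p\}$. Inequality (14) holds with $V_p$ in place of $V$. Taking $r=r_p$ and splitting as in Step 4 proves (7).

**Part (b).** Use the planar family with
$$\varsigma=\frac1{2p},\qquad b_0=\min\Big\{c,\frac{\tau_*}{\sqrt{2p-1}}\Big\},\qquad b=(2p-1)b_0,\qquad\theta=K^{-2}.$$
Then $\tau(0)^2=(2p-1)b_0^2\le\tau_*^2$.

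Let $N$ be the number of non-pushing samples in a group. We have $\mathbb EN=1/2$ and
$$\pi_1:=\Pr(N=1)=\tfrac12\big(1-\tfrac1{2p}\big)^{p-1}>\tfrac14 .$$
The hypotheses imply $pc/\kappa<\pi_1b_0$. Choose a rational $a\in[1/\kappa,\varsigma)$ with $pac<\pi_1b_0$.

We bound the first coordinate of $V_p$ on $\mathcal C$. Groups containing a curved sample contribute at most $pac$ in total. In any other group, the first coordinate before clipping is $(2N-1)b_0+N/(pK)$. After clipping, it is:

- exactly $-b_0$ if $N=0$;
- at most $pc(b_0+1/K)/K$ if $N=1$, since the second coordinate is $\pm K/p$;
- at most $(2N-1)b_0+1/K$ if $N\ge2$.

As $K\to\infty$, the first coordinate of $V_p$ on $\mathcal C$ is therefore at most
$$pac+b_0\,\mathbb E\big[(2N-1)\mathbf 1_{N\ne1}\big]+o(1)=pac-\pi_1b_0+o(1).$$
This is negative for large $K$. Lemma C.1 and (16) prove part (b) and its counterpart in Theorem 4.1. □
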